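# A Logarithmic Limit for Cross-Validation Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$ networks trained in $K$-fold cross-validation can be averaged into one predictor. Using an expansion that needs a nonsingular Hessian, Hansen and Larsen found that this predictor has the same excess test error $\sigma^2m/N$ as the network trained on all $N$ examples. We determine how far the coefficient $m$ can be reduced when the Hessian may be singular. The setting is unregularized least squares on a finite input set, for a bounded model that contains the target and has a tangent cone there, with $N\to\infty$ for a fixed model. For large $m$, no number of folds brings the coefficient below $4\log m-4\log\log m-O(1)$. A single Gaussian unit fitted to pure noise attains $(4+o(1))\log m$, and attaining this requires $K\sim m/(4\log m)$.

The lower bound rests on a dimension-free inequality for gradients of convex functions. The same inequality shows that, among unit-variance Gaussian fields with a given expected maximum, independent variables have the most noise-sensitive maximizer, up to an explicit prefactor.

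## 1 Introduction

Suppose that a network $F(x;w)$ is fitted by least squares to $N$ examples $y=\phi(x)+\text{noise}$, with noise variance $\sigma^2$, and that the model is *complete*, so that it can represent $\phi$. When the expected test error has the form

$$\sigma^2(1+m/N)+o(1/N),\tag{1}$$

we call $m$ the *effective number of weights*. Cross-validation produces $K$ further networks, each trained without one fold. We write $m_K$ for the coefficient in (1) that belongs to their average.

Theorem 3 of (Hansen & Larsen, 1996) states that equal ensemble weights are best and that $m_K=m$. Its proof inverts the Hessian at the true weights. That step is unavailable for an unregularized network with a superfluous unit. Such a unit searches among many ways of fitting the noise, and it can overfit far more than its parameter count suggests (Hagiwara, 2002), (Fukumizu, 2003). Different folds may then fit different features of the noise, so averaging can help.

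Gains from averaging unstable fits go back to (Breiman, 1996). They were computed for threshold rules in (Bühlmann & Yu, 2002), analyzed for nonlinear estimators in (Friedman & Hall, 2007), and found exactly for high-dimensional ridge regression in (Patil, Du & Kuchibhotla, 2023). We ask instead for the largest gain over all models and all numbers of folds. For the models specified in section 3 (complete, bounded, unregularized, with a finite input set and a tangent cone), we prove that for large $m$

$$m_K\ \ge\ 4\log m-4\log\log m-O(1)\qquad\text{for every }K.\tag{2}$$

In section 4 a network with three weights shows that the constant 4 is exact.

Few folds give too few networks to average, while many folds give networks that agree. To quantify the second effect we need a lower bound on the overlap of two fits to correlated noise. For Gaussian fields this is the question of *disorder chaos* (Chatterjee, 2008).

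The closest earlier bound we know concerns a unit-variance field with expected maximum $W\ge1$. The spectral argument of (Chatterjee, 2009, section 2.4), combined with the variance bound of (Ding, Eldan & Zhai, 2013, theorem 1.8), gives an overlap of at least $cW^{-2}\rho^{CW^2}$ at correlation $\rho$. A bound with that prefactor would yield only a constant in (2). Our bound is

$$\frac{\rho\,e^{-s/2}}{200(1+s)},\qquad s=W^2\,\frac{1-\rho}{1+\rho},$$

whereas independent variables have overlap at most $e^{-s/2}$.

## 2 Overlap Of Perturbed Fits

Let $X,Y,U$ be independent standard Gaussian vectors in $\mathbb R^d$. Logarithms are natural, and $c,C$ denote positive absolute constants. For a square integrable map $\theta$, define the *overlap*

$$Q_\theta(\rho)=\mathbb E\big\langle\theta(X),\theta(\rho X+\sqrt{1-\rho^2}\,Y)\big\rangle=\mathbb E\Big|\mathbb E\big[\theta(\sqrt\rho\,U+\sqrt{1-\rho}\,Y)\mid U\big]\Big|^2.\tag{3}$$

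The Hermite expansion gives $Q_\theta(\rho)=\sum_ka_k\rho^k$ with $a_k\ge0$. Hence $Q_\theta$ is continuous, nonnegative, nondecreasing and convex on $[0,1]$. Moreover, $Q_\theta(\rho)^{1/2}$ is a seminorm in $\theta$, bounded by the $L^2$ norm. For smooth $\theta$ with bounded derivative,

$$Q_\theta'(\rho)=\mathbb E\Big\|\mathbb E\big[\nabla\theta(\sqrt\rho\,U+\sqrt{1-\rho}\,Y)\mid U\big]\Big\|_F^2.\tag{4}$$

We also use the Gaussian Poincaré and concentration inequalities (Boucheron, Lugosi & Massart, 2013): a 1-Lipschitz function $f$ satisfies $\operatorname{Var}f(X)\le1$ and $P(f(X)-\mathbb Ef(X)>t)\le e^{-t^2/2}$ for $t\ge0$.

### 2.1 The Lower Bound

The proof pushes the fresh noise along the direction of the old fit. Shifts of this kind are used in (Ding, Eldan & Zhai, 2013). Our first lemma bounds the cost of the push.

**Lemma 1** *Let $\psi:\mathbb R\to\mathbb R$ be convex and Lipschitz, let $\eta$ be standard Gaussian, and let $L>0$. Then*

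$$\psi(L)-\mathbb E\psi(\eta)-L\,\mathbb E\psi'(\eta)\ \le\ \frac2L\,e^{L^2/2}\,\mathbb E[\eta\psi'(\eta)].\tag{5}$$

**Proof** Both sides are linear in $\psi$ and vanish for affine functions. Up to an affine function, $\psi(y)=\int[(y-k)_+-(-k)_+]\,\nu(dk)$ for a finite positive measure $\nu$. It therefore suffices to treat $\psi(y)=(y-k)_+$.

Let $\gamma$ and $\Phi$ be the Gaussian density and distribution function. Then $\mathbb E[\eta\psi'(\eta)]=\gamma(k)$, and the left side of (5) is

$$\Delta=(L-k)_+-(L-k)(1-\Phi(k))-\gamma(k).$$

If $k>L$, then $\Delta\le0$, because $k(1-\Phi(k))\le\gamma(k)$. If $0\le k\le L$, then $\Delta\le L-k$ and $L^2-k^2\ge L(L-k)$, so

$$\frac{\Delta}{\gamma(k)}\le\sqrt{2\pi}\,e^{L^2/2}(L-k)e^{-L(L-k)/2}\le\frac{2\sqrt{2\pi}}{eL}\,e^{L^2/2}\le\frac2L\,e^{L^2/2}.$$

If $k<0$, then $\Delta\le L\Phi(k)\le L\sqrt{\pi/2}\,\gamma(k)$, and we finish with $L^2\le(2/e)e^{L^2/2}$. ■

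The second lemma converts the right side of (5) into an overlap. It combines two standard semigroup estimates with the positivity of the Hessian.

**Lemma 2** *Let $G$ be convex and 1-Lipschitz, and put $\theta=\nabla G$. For $0<r<1$, let $\tau=\sqrt{1-r^2}$ and $Z=rX+\tau Y$. Then*

$$T:=\mathbb E\big[\langle Y,\theta(X)\rangle\langle\theta(Z),\theta(X)\rangle\big]\le3S,\qquad S:=Q_\theta(r)+(1-r)Q_\theta'(r).\tag{6}$$

**Proof** Both $T$ and $S$ are continuous under bounded almost everywhere convergence of $\theta$. By mollification we may thus assume that $G$ is smooth with bounded Hessian.

Put $H_t(u)=\mathbb E\nabla^2G(\sqrt t\,u+\sqrt{1-t}\,Y)$. Convexity, Gaussian integration by parts and $|\theta|\le1$ give

$$0\preceq H_t(u)\preceq(1-t)^{-1/2}I.\tag{7}$$

For a fixed vector $a$, apply (4) to the scalar function $\langle\theta,a\rangle$ and then use (7):

$$\operatorname{Var}\langle\theta(Y),a\rangle=\int_0^1\mathbb E|H_t(U)a|^2dt\le\int_0^1\frac{\mathbb E[a^\top H_t(U)a]}{\sqrt{1-t}}\,dt=2a^\top\mathbb E\nabla^2G(Y)\,a.\tag{8}$$

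Let $\kappa=\sqrt{1-r}$. Integration by parts in $Y$ shows that $T=\tau\,\mathbb E[\theta(X)^\top\nabla^2G(Z)\theta(X)]$. This expression depends only on the law of $(X,Z)$. We may therefore realize the pair as $X=\sqrt r\,U+\kappa Y_1$ and $Z=\sqrt r\,U+\kappa Y_2$, with independent standard Gaussian $U,Y_1,Y_2$.

Write $\bar\theta=\mathbb E[\theta(X)\mid U]$. Applying (8) to the convex 1-Lipschitz function $y\mapsto G(\sqrt r\,U+\kappa y)/\kappa$ gives

$$\mathbb E[\theta(X)\theta(X)^\top\mid U]\preceq\bar\theta\bar\theta^\top+2\kappa H_r(U).$$

Since $X$ and $Z$ are independent given $U$, equations (3), (4) and (7) yield

$$T\le\tau\,\mathbb E\big[\bar\theta^\top H_r(U)\bar\theta+2\kappa\|H_r(U)\|_F^2\big]\le\tau\big(Q_\theta(r)/\kappa+2\kappa Q_\theta'(r)\big).$$

The claim follows from $\tau\le\sqrt2\,\kappa$. ■

**Theorem 1** *Let $G:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz, let $\theta=\nabla G$, and let $0<\varepsilon\le1$. Put $\mu=\mathbb E\big[|\theta(X)|\,1\{|\theta(X)|\ge\varepsilon\}\big]$, and suppose that $W\ge0$ satisfies $\mathbb E\langle X,\theta(X)\rangle\le\mu W$. Then for $0\le\rho\le1$,*

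$$Q_\theta(\rho)\ \ge\ \frac{\varepsilon^2\mu^2}{200}\,\frac{\rho\,e^{-s/2}}{1+s},\qquad s=W^2\,\frac{1-\rho}{1+\rho}.\tag{9}$$

**Proof** We may assume $\mu>0$ and $0<\rho<1$. Fix $r\in(0,1)$ and keep the notation of lemma 2. Put $\ell=W(1-r)/\tau$, and let $L\ge1$ solve $L-1/L=\ell$. Then $L^2\le\ell^2+2$.

Consider a point $x$ at which $G$ is differentiable. Let $v=\theta(x)/|\theta(x)|$ if $|\theta(x)|\ge\varepsilon$, and let $v=0$ otherwise. Define

$$g(x)=\mathbb EG(rx+\tau Y),\quad a(x)=\mathbb E\langle\theta(rx+\tau Y),v\rangle,\quad b(x)=\mathbb E\big[\langle Y,v\rangle\langle\theta(rx+\tau Y),v\rangle\big].$$

If $v\ne0$, let $Y_\perp=Y-\langle Y,v\rangle v$ and $\psi(y)=\mathbb EG(rx+\tau Y_\perp+\tau yv)$. This function is convex and Lipschitz, with

$$\mathbb E\psi(\eta)=g(x),\qquad\mathbb E\psi'(\eta)=\tau a(x),\qquad\mathbb E[\eta\psi'(\eta)]=\tau b(x).$$

Bound $\psi(L)$ from below by using the tangent plane of $G$ at $x$. Lemma 1 then gives

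$$G(x)-g(x)-(1-r)\langle x,\theta(x)\rangle+\tau L\langle\theta(x),v\rangle\le\tau L\,a(x)+\frac{2\tau}{L}e^{L^2/2}\,b(x).\tag{10}$$

If $v=0$, the tangent plane bound applied to $g(x)$ gives (10) directly.

Now average over $x=X$. We have $\mathbb Eg(X)=\mathbb EG(X)$, so the mean of the left side is at least $\tau\mu(L-\ell)=\tau\mu/L$. Thus

$$\mu\le L^2\,\mathbb Ea(X)+2e^{L^2/2}\,\mathbb Eb(X).$$

By the Cauchy–Schwarz inequality and (3), $\mathbb Ea(X)\le Q_\theta(r^2)^{1/2}\le\sqrt S$. Convexity of $G$ along lines implies $\mathbb E[\langle Y,u\rangle\langle\theta(rx+\tau Y),u\rangle]\ge0$ for all vectors $x,u$. Hence $\mathbb Eb(X)\le T/\varepsilon^2\le3S/\varepsilon^2$, and

$$\mu\le(\ell^2+2)\sqrt S+6e\,\varepsilon^{-2}e^{\ell^2/2}S.\tag{11}$$

Recall that $\varepsilon,\mu\le1$, and note that $(\ell^2+2)e^{-\ell^2/4}\le2.5$. If $S\le\varepsilon^2\mu^2e^{-\ell^2/2}/36$, the right side of (11) would be at most $(2.5+e)\mu/6<\mu$. Consequently,

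$$S\ge\varepsilon^2\mu^2e^{-\ell^2/2}/36.\tag{12}$$

Finally, choose $r=\rho-\rho(1-\rho)/(1+s)$. Since $\ell^2=W^2(1-r)/(1+r)$ and $1-r\le2(1-\rho)$,

$$\ell^2-s=\frac{2s\rho}{(1+s)(1+r)}\le2,\qquad\frac{\rho-r}{1-r}\ge\frac{\rho}{2(1+s)}.$$

Convexity of $Q_\theta$ gives $Q_\theta(\rho)\ge Q_\theta(r)+(\rho-r)Q_\theta'(r)\ge S(\rho-r)/(1-r)$. Inserting (12) and using $72e<200$ proves (9). ■

### 2.2 Sharpness

Upper bounds come from hypercontractivity, as in (Chatterjee, 2008). The inequality of (Nelson, 1973) states that $Q_f(\rho)\le\|f\|_{1+\rho}^2$ for scalar $f$. Applying it and Hölder's inequality to each coordinate of $\theta$ gives

$$Q_\theta(\rho)\le p^{(1-\rho)/(1+\rho)}\,\mathbb E|\theta(X)|^2\qquad\text{if }P(\theta_j(X)\ne0)\le p\text{ for all }j.\tag{13}$$

**Corollary 1** *Consider a centered Gaussian field on a finite set, with unit variances, covariance $R$ and expected maximum $W$. Let $i$ and $i'$ maximize two copies of the field with correlation $\rho\in[0,1]$. With $s$ as in (9),*

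$$\mathbb ER(i,i')\ge\frac{\rho\,e^{-s/2}}{200(1+s)}.$$

*For a field of independent variables, $\mathbb ER(i,i')\le e^{-s/2}$.*

**Proof** Write the field as $\langle X,v_i\rangle$ with unit vectors $v_i$. Apply theorem 1 to $G(x)=\max_i\langle x,v_i\rangle$, for which $\varepsilon=\mu=1$. For $M$ independent variables, use (13) with $p=1/M$, together with $W^2\le2\log M$. ■

## 3 Least Squares Learning

The examples are independent copies of $(x,y)$ with $y=\phi(x)+\zeta$. The noise $\zeta$ is independent of $x$, with mean zero and variance $0<\sigma^2<\infty$. We make three assumptions.

- **(A1)** The input takes finitely many values, with probabilities $p(x)>0$. Functions of $x$ then form a Euclidean space with $|f|^2=\sum_xp(x)f(x)^2$, and the test error of $f$ is $\sigma^2+|f-\phi|^2$.
- **(A2)** The model $\mathcal F$ is a compact set of functions containing $\phi$. Training returns a measurable global minimizer of the squared error over $\mathcal F$.
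- **(A3)** As $t\to\infty$, the sets $t(\mathcal F-\phi)$ converge to a closed cone $\mathcal C$, in the sense that their distance functions converge pointwise. The cone need not be convex.

Assumption (A3) is automatic for ordinary networks. Fix an architecture with tanh, Gaussian or rectifier units, and let $\mathcal F$ be the closure of the set of its functions that obey a given output bound. For each $z$, the bounded function $t\mapsto\operatorname{dist}(z,t(\mathcal F-\phi))$ is definable in the real exponential field. Every such function is eventually monotone (Wilkie, 1996), (van den Dries, 1998), so it converges. The limit set is scale invariant and is therefore a cone.

Let

$$h(z)=\max\{\langle z,v\rangle:v\in\mathcal C,\ |v|\le1\}.$$

This function is convex and 1-Lipschitz. For almost every $z$, the point of $\mathcal C$ nearest to $z$ is unique and equals $\Pi(z)=h(z)\nabla h(z)$, with $|\Pi(z)|=h(z)$. From now on,

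$$Q=Q_\Pi,\qquad m=Q(1)=\mathbb Eh(X)^2.$$

### 3.1 The Ensemble Test Error

The reduction to a Gaussian problem follows the classical argument of (Chernoff, 1954) and (Geyer, 1994), applied to two training sets at once.

**Lemma 3** *Assume (A1)–(A3). Let $\hat f_1,\hat f_2$ be trained on nonrandom index sets $D_1,D_2$ of size $n\to\infty$, where $|D_1\cap D_2|/n\to\rho$. Then*

$$\frac n{\sigma^2}\,\mathbb E\langle\hat f_1-\phi,\hat f_2-\phi\rangle\to Q(\rho).\tag{14}$$

**Proof** The rescaled error $\delta_i=\sqrt n(\hat f_i-\phi)/\sigma$ minimizes $|\delta|_i^2-2\langle\xi_i,\delta\rangle$ over $\sqrt n(\mathcal F-\phi)/\sigma$, where

$$|\delta|_i^2=\frac1n\sum_{\alpha\in D_i}\delta(x_\alpha)^2,\qquad\xi_i(x)=\frac{1}{\sigma\sqrt n\,p(x)}\sum_{\alpha\in D_i}\zeta_\alpha1\{x_\alpha=x\}.$$

The quadratic forms $|\cdot|_i^2$ converge in probability to $|\cdot|^2$. By the central limit theorem, $(\xi_1,\xi_2)$ converges in law to a pair $(Z_1,Z_2)$ of standard Gaussian vectors with correlation $\rho$.

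Outside an event of exponentially small probability, $|\cdot|_i^2\ge|\cdot|^2/2$. Comparison with $\delta=0$ then gives $|\delta_i|\le4|\xi_i|$. On the exceptional event, $|\delta_i|^2=O(n)$ by compactness. The variables $|\xi_i|^2$ are uniformly integrable, since they converge in law and have the same mean as their limit. Hence the $|\delta_i|^2$ are uniformly integrable too.

Along any subsequence on which all these variables converge jointly in law, pass to an almost surely convergent representation. By (A3), the limit of $\delta_i$ lies in $\mathcal C$ and minimizes $|\delta|^2-2\langle Z_i,\delta\rangle$ there. It thus equals $\Pi(Z_i)$ almost surely, and uniform integrability gives (14). ■

Taking $D_1=D_2$ shows that $m$ is the coefficient in (1).

Now divide the data into $K\ge2$ equal folds, and combine the $K$ networks with fixed weights $u_\beta$ that sum to one. Two different training sets share the fraction $\rho_K=(K-2)/(K-1)$ of their examples. By lemma 3, the coefficient of the ensemble is

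$$\frac K{K-1}\Big[Q(\rho_K)+\big(m-Q(\rho_K)\big)\sum_\beta u_\beta^2\Big].$$

Equal weights minimize this expression, and they give

$$m_K=\frac m{K-1}+Q(\rho_K).\tag{15}$$

Lower bounds on $m_K$ therefore hold for all fixed weights. When $\mathcal C$ is a linear space, $Q(\rho)=\rho m$, and (15) recovers the identity $m_K=m$ of Hansen and Larsen.

Since (14) holds along every sequence of pairs of index sets, it holds uniformly over pairs whose overlap is within $o(1)$ of $\rho$. This has two further consequences.

- If $K\to\infty$ with $N$, the equally weighted ensemble has coefficient $m$. In particular, the leave-one-out ensemble, which linear unlearning approximates, gains nothing at order $1/N$, even in a singular model.
- For $0<\lambda<1$, the average over all subsets of size $\lfloor\lambda N\rfloor$, known as *subbagging*, has coefficient $Q(\lambda)/\lambda$. Indeed, all but a vanishing fraction of the pairs have overlap $\lambda+o(1)$, and the remaining terms are bounded by the Cauchy–Schwarz inequality.

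### 3.2 Limits Of The Ensemble

**Theorem 2** *There are absolute constants $c,m_0>0$ such that every closed cone with $m\ge m_0$, in any finite dimension, satisfies*

$$Q(\rho)\ \ge\ c\,m\,\frac{\rho\,e^{-s/2}}{1+s},\qquad s=m\,\frac{1-\rho}{1+\rho},\qquad\frac1m\le\rho\le1.\tag{16}$$

**Proof** Put $B=3\sqrt m$ and $G(z)=\int_0^{h(z)}\min(t/B,1)\,dt$. Then $G$ is convex and 1-Lipschitz, and its gradient $\theta$ satisfies $B\theta=\min(h,B)\nabla h$.

We apply theorem 1 with $\varepsilon=1/6$. The condition $|\theta|\ge\varepsilon$ means $h\ge\sqrt m/2$, so

$$B\mu\ge\mathbb Eh-\tfrac12\sqrt m\,P\big(h<\tfrac12\sqrt m\big)-\mathbb E(h-B)_+.$$

The Poincaré inequality gives $\sqrt{m-1}\le\mathbb Eh\le\sqrt m$. By concentration, the two subtracted terms are exponentially small in $m$. Hence $B\mu\ge\sqrt m-1/\sqrt m$ for large $m$.

Since $\langle z,\nabla h(z)\rangle=h(z)$, we also have $B\,\mathbb E\langle X,\theta(X)\rangle\le m$. We may therefore take $W^2=m+3$ for large $m$, which increases $s$ by at most 3. Theorem 1 now gives (16) with $Q_{B\theta}$ in place of $Q$.

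For $\rho\ge1/m$, this lower bound is at least $ce^{-m/2}/(1+m)$. On the other hand, concentration gives

$$\mathbb E|\Pi-B\theta|^2=\mathbb E(h-B)_+^2\le2e^{-2m}.$$

The triangle inequality for the seminorm $Q_\theta(\rho)^{1/2}$ transfers the bound to $\Pi$, with a smaller $c$. ■

**Theorem 3** *Assume (A1)–(A3), and let $m$ exceed a suitable absolute constant. Then the following statements hold.*

1. *For every $K\ge2$, we have $m_K\ge4\log m-4\log\log m-C$.*
2. *If a sequence of models and fold numbers has $m\to\infty$ and $m_K\le(4+o(1))\log m$, then $K=(1+o(1))\,m/(4\log m)$.*
3. *For $1/m\le\lambda<1$, the subbagging coefficient is at least $c\exp\big(-\frac m2\frac{1-\lambda}{1+\lambda}\big)$.*

**Proof** At $\rho=\rho_K$ we have $s=m/(2K-3)$. For $K\ge3$ we have $\rho_K\ge1/2$, so (15) and (16) give

$$m_K\ \ge\ \frac m{K-1}+\frac{c\,m\,e^{-s/2}}{1+s}.\tag{17}$$

Part 1 follows from (15) if $m/(K-1)\ge4\log m$. Otherwise $K\ge3$ and $s\le4\log m$, and for large $m$,

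$$\frac m{K-1}=2s-\frac s{K-1}\ge2s-1.$$

Thus $m_K\ge2s-1+Ae^{-s/2}$ with $A=cm/(5\log m)$. The minimum of $2s+Ae^{-s/2}$ over real $s$ is $4\log(A/4)+4$. This proves part 1.

Under the hypothesis of part 2, the first term of (15) forces $K\ge(1-o(1))\,m/(4\log m)$, and hence $s=O(\log m)$. The second term of (17) then forces $s\ge(2-o(1))\log m$, which is the matching upper bound on $K$.

Part 3 follows from (16), since $1+s\le2m$. ■

## 4 Extremal Examples

In both examples $x$ is uniform on $\{1,\dots,M\}$, the target is $\phi=0$, and the outputs are bounded by one in absolute value. After rescaling, the function space is $\mathbb R^M$ with its usual norm. We first let $N\to\infty$ for fixed $M$, and then let $M\to\infty$.

The first model consists of the functions that are nonzero at no more than one input. Its cone is the union of the coordinate axes. Therefore

$$m=\mathbb E\max_jX_j^2\le\int_0^\infty\min(1,Me^{-t/2})\,dt=2\log M+2,$$

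and $m\to\infty$ with $M$. Applying (13) with $p=1/M$ gives

$$Q(\rho)\le e\,m\,e^{-s/2},\qquad s=m\,\frac{1-\rho}{1+\rho}.\tag{18}$$

Hence the exponents in theorem 2 and in part 3 of theorem 3 are exact. Moreover, $K=\lfloor m/(4\log m)\rfloor$ gives $m_K\le4\log m+3$ for large $M$.

The same leading term is attained by a smooth network with three weights,

$$F(x;w)=w_1\exp\big(-w_2^2(x-w_3)^2\big).\tag{19}$$

**Theorem 4** *Let $\mathcal F$ be the closure of the set of functions (19) that are bounded by one on $\{1,\dots,M\}$, and let $\phi=0$. As $M\to\infty$,*

$$m=(2+o(1))\log M,\qquad\inf_Km_K=(4+o(1))\log m.$$

**Proof** The cone $\mathcal C$ is the closure of the set of all functions (19). It contains the coordinate axes. Up to sign, each of its elements is a nonnegative log-concave sequence supported on an interval, since this property is preserved under limits. We show that the fit is usually narrow, so that (13) applies.

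*Classifying the shapes.* Let $v\in\mathcal C$ be a nonnegative unit vector whose maximum $a$ is first attained at $j_0$. Define its *width* $\omega$ as the power of two with $\omega\le a^{-2}<2\omega$. Then $1\le\omega\le M$.

Fewer than $15\omega$ entries can be at least $a/e$, because $15\omega a^2/e^2>1$. So any entry at distance $15\omega$ from $j_0$ is below $a/e$, and log-concavity gives

$$v_j\le\omega^{-1/2}\exp\big(1-|j-j_0|/(15\omega)\big).\tag{20}$$

Cut the inputs into consecutive blocks of length $\omega$, the last possibly shorter. Say that $\pm v$ has *type* $(\omega,i)$ if $j_0$ lies in block $i$. There are at most $2M/\omega$ types of width $\omega$, and at most $4M$ types in total.

*Estimating $m$.* Let $h_{\omega,i}$ be the supremum of $|\langle X,v\rangle|$ over one type, so that $h(X)=\max_{\omega,i}h_{\omega,i}$. The upper level sets of $v$ are intervals. By (20), the contribution of block $k$ to $|\langle X,v\rangle|$ is therefore at most

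$$\omega^{-1/2}e^{2-|k-i|/15}\max_J\Big|\sum_{j\in J}X_j\Big|,$$

where $J$ ranges over the subintervals of that block. By Doob's inequality, the maximum has mean at most $4\sqrt\omega$. Summing over $k$ gives $\mathbb Eh_{\omega,i}\le C$. Concentration then gives

$$P(h_{\omega,i}>C+t)\le e^{-t^2/2}.\tag{21}$$

A union bound yields $\sqrt m\le C+\sqrt{2\log(4M)+2}$ and $\mathbb Eh^4=O(\log^2M)$.

Put $h_0=\sqrt{2\log M}-1$. Since $h\ge\max_j|X_j|$, for large $M$ we have

$$P(h<h_0)\le\exp\big(-M\,P(|X_1|\ge h_0)\big)\le1/M.$$

Together these bounds prove $m=(2+o(1))\log M$.

*Localizing the fit.* By (21), every type satisfies

$$P(h_{\omega,i}\ge h_0)\le M^{-1}e^{O(\sqrt{\log M})}.\tag{22}$$

Let $\Lambda=\exp((\log M)^{2/3})$. Call $X$ *good* if $h(X)\ge h_0$ and the direction of $\Pi(X)$ has width at most $\Lambda$. At most $4M/\Lambda$ types are wider than this. By (22), the probability that $X$ is not good is at most $1/M+\Lambda^{-1}e^{O(\sqrt{\log M})}$.

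For good $X$, let $\theta(X)$ agree with $\Pi(X)$ within distance $\Lambda^2$ of its peak and vanish elsewhere. For all other $X$, let $\theta(X)=0$. The Cauchy–Schwarz inequality and (20) give

$$\mathbb E|\Pi-\theta|^2\le\big(\mathbb Eh^4\cdot P(X\text{ is not good})\big)^{1/2}+Cm\,e^{-2\Lambda/15}=o(1).$$

For a given $j$, the event $\theta_j(X)\ne0$ requires $h_{\omega,i}\ge h_0$ for one of $O(\Lambda^2)$ types. By (22), its probability is at most $M^{-1+o(1)}$, uniformly in $j$.

*Choosing $K$.* Equation (13) and the triangle inequality now provide numbers $\delta_M\to0$ such that, uniformly in $\rho$,

$$Q(\rho)\le2m\,e^{-(1-\delta_M)s/2}+o(1).$$

Take $K=\lfloor(1-\delta_M)\,m/(4\log m)\rfloor$. At $\rho=\rho_K$ we have $(1-\delta_M)s/2\ge\log m$, so $Q(\rho_K)\le2+o(1)$. Equation (15) gives $m_K\le(4+o(1))\log m$, and theorem 3 supplies the reverse inequality. ■

## 5 Conclusion

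For complete least squares models satisfying (A1)–(A3), a cross-validation ensemble can reduce a large effective number of weights from $m$ to $(4+o(1))\log m$, and no further. The extreme gain occurs already for one Gaussian unit, and it requires about $m/(4\log m)$ folds. The underlying Gaussian inequality also gives the exact extremal exponents for subbagging and for disorder chaos in Gaussian fields.

A gap of order $\log\log m$ remains between our lower bound and our best example. The results on test error concern a fixed target in the limit of large $N$. They do not cover continuous inputs, a fixed weight decay, or ensemble weights chosen from the data.

## References

S. Boucheron, G. Lugosi & P. Massart: *Concentration Inequalities*, Oxford: Oxford University Press, (2013).

L. Breiman: "Bagging Predictors," *Machine Learning*, **24**, 123–140, (1996).

P. Bühlmann & B. Yu: "Analyzing Bagging," *Annals of Statistics*, **30**, 927–961, (2002).

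S. Chatterjee: "Chaos, Concentration, and Multiple Valleys," arXiv:0810.4221, (2008).

S. Chatterjee: "Disorder Chaos and Multiple Valleys in Spin Glasses," arXiv:0907.3381, (2009).

H. Chernoff: "On the Distribution of the Likelihood Ratio," *Annals of Mathematical Statistics*, **25**, 573–578, (1954).

J. Ding, R. Eldan & A. Zhai: "On Multiple Peaks and Moderate Deviations for Supremum of Gaussian Field," arXiv:1311.5592, (2013).

L. van den Dries: *Tame Topology and O-minimal Structures*, Cambridge: Cambridge University Press, (1998).

J.H. Friedman & P. Hall: "On Bagging and Nonlinear Estimation," *Journal of Statistical Planning and Inference*, **137**, 669–683, (2007).

K. Fukumizu: "Likelihood Ratio of Unidentifiable Models and Multilayer Neural Networks," *Annals of Statistics*, **31**, 833–851, (2003).

C.J. Geyer: "On the Asymptotics of Constrained M-Estimation," *Annals of Statistics*, **22**, 1993–2010, (1994).

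K. Hagiwara: "On the Problem in Model Selection of Neural Network Regression in Overrealizable Scenario," *Neural Computation*, **14**, 1979–2002, (2002).

L.K. Hansen & J. Larsen: "Linear Unlearning for Cross-Validation," *Advances in Computational Mathematics*, **5**, 269–280, (1996).

E. Nelson: "The Free Markoff Field," *Journal of Functional Analysis*, **12**, 211–227, (1973).

P. Patil, J.-H. Du & A.K. Kuchibhotla: "Bagging in Overparameterized Learning: Risk Characterization and Risk Monotonization," *Journal of Machine Learning Research*, **24**(319), 1–113, (2023).

A.J. Wilkie: "Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function," *Journal of the American Mathematical Society*, **9**, 1051–1094, (1996).
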